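\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}\allowdisplaybreaks
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\en}[1]{\|#1\|_{\E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Limits on Monotone Descent for Asynchronous\\ Block Coordinate Descent with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Huo and Huang analyze their lock-free algorithm AsySBCDVR by showing that the expected objective decreases at every iteration. Their proof needs a step size exponentially small in $m/\sqrt{k}$, where $m$ is the epoch length and $k$ is the number of blocks. We show that this property does require an exponentially small step size, and we find the exact rate. With one sample per iteration and smoothness constant $L$, the largest step size that guarantees it is $(1-1/k)^{m/2}/L$, up to a factor polynomial in $m/k$. The obstruction is a Lasso problem with two samples, run on one thread. With exact gradients and delay $\tau$, the setting of Liu and Wright, the threshold is $(1-1/k)^{\tau/2}/L$ up to absolute constants. Without a regularizer the threshold is only polynomially small, and we determine its leading constant. Finally, for $l$ samples and condition number $\kappa$, the best complexity over all monotone choices of step size schedule, epoch length and mini-batch size is of order $(l\kappa/\log l)\log(1/\epsilon)$. Thus the monotone algorithm gains exactly a logarithmic factor over the proximal gradient method.
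\end{abstract}

\noindent\textbf{Keywords:} block coordinate descent, variance reduction, asynchronous computation, monotonicity, lower bounds

\section{Introduction}
Large learning problems are usually solved by algorithms that touch a small part of the problem in each iteration. Variance-reduced gradient algorithms sample the data \citep{johnson2013,xiao2014}, randomized block coordinate algorithms sample the variables \citep{lu2015}, and doubly stochastic algorithms sample both \citep{zhao2014}. All three families have asynchronous versions for shared memory \citep{liu2015,gu2016,mania2017,meng2017,pedregosa2017}.

One way to analyze such an algorithm is to prove that the objective decreases in expectation at every iteration, as it does for serial coordinate descent. For example, \cite{liu2015} proved this for asynchronous proximal coordinate descent, with a step size exponentially small in the delay. \cite{gu2016} extended their argument to AsySBCDVR, a block algorithm with variance reduction, with a step size exponentially small in the epoch length.

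Other analyses allow the objective to rise and control a surrogate. \cite{reddi2016} and \cite{poon2018} proved convergence of proximal SVRG with step sizes inversely proportional to the epoch length. \cite{cheung2021} amortized the errors of asynchronous coordinate descent against its progress and obtained a tight bound on the parallelism. \cite{traore2023} singled out the exponential condition of \cite{liu2015} as a weakness, and avoided it by proving descent for the objective plus a memory term. It is well known that a variance-reduced step can increase the objective, and \cite{shang2018} added a rescaling step to enforce a decrease condition. To our knowledge, the range of parameters in which the expected objective itself decreases has not been determined for either of the two algorithms above.

We determine this range for the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}F(x)=f(x)+g(x),\qquad f(x)=\frac1l\sum_{i=1}^l f_i(x),
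\end{equation}
where each $f_i$ is convex and $L$-smooth, and $g$ is convex and separable over $k\ge2$ blocks. Let $\eta$ be the step size, $m$ the epoch length, $\beta$ the mini-batch size and $\tau$ the delay bound. Throughout, we write
\[
\gamma=\eta L,\qquad q=1-\frac1k,\qquad \bar k=\frac{1}{\ln(1/q)}\in(k-1,k).
\]
Our $\gamma$ is the product $\gamma\Lambda_{nor}$ of \cite{gu2016}. The hypothesis of their monotonicity lemma forces $k>16$ and $\gamma\le\sqrt{k}\,e^{-2(m-1)/\sqrt{k}}$.

We prove three results.
\begin{enumerate}
\item For $\beta=1$, monotonicity and both convergence rates of \cite{gu2016} hold whenever $\gamma\le q^{(m-1)/2}/110$. Up to a factor polynomial in $m/k$, this condition is necessary for monotonicity, already for serial Lasso. So their exponent $2m/\sqrt k$ can be lowered to $m/(2\bar k)$ and no further. For general $\beta$ and small $\gamma$, the longest monotone epoch is $(1+o(1))\bar k\ln(\beta/\gamma^2)$. For exact gradients, the threshold is $\gamma=\Theta(q^{\tau/2})$ (Theorem \ref{thm:main}).
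\item Varying the step size does not help. A monotone epoch travels as far as $O(1+\ln\beta)$ full gradient steps at most. As a result, the best monotone complexity is $\Theta((l\kappa/\ln l)\ln(1/\epsilon))$ (Theorem \ref{thm:complexity}).
\item The regularizer causes the exponential. For $g=0$ and $\beta=1$, the longest monotone epoch is $(1+o(1))(k/\gamma)\ln(1/\delta)$, where $\delta=\sqrt\gamma+\gamma\tau/k$ (Theorem \ref{thm:smooth}).
\end{enumerate}

The second result matters because the purpose of variance reduction is to replace the factor $l\kappa$ of the proximal gradient method by $l+\kappa$ \citep{xiao2014}. No analysis of AsySBCDVR that proves a general monotonicity lemma can reach that goal. Our lower bounds concern monotonicity, and they do not say that the algorithm diverges at larger step sizes.

The threshold has a simple explanation. A proximal step can finish the work on a block in one update, however small $\eta$ is. The only progress that is guaranteed at iteration $t$ therefore comes from blocks that have not been selected yet, and a block is in this state with probability $q^t$. The noise caused by the old snapshot does not decay. Monotonicity ends when this noise, of relative size $\gamma^2/\beta$, overtakes $q^t$.

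Section \ref{sec:prelim} states the assumptions, and Section \ref{sec:alg} recalls the algorithm and defines monotonicity. Section \ref{sec:analysis} contains the proofs. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
This section fixes the class of problems and the subclass from which our examples are drawn.

\noindent\textbf{Convexity and Smoothness:} \ \ The following assumption is in force throughout.
\begin{assumption}\label{ass:smooth}
Each $f_i$ is convex and has an $L$-Lipschitz gradient. The coordinates are partitioned into blocks $\mathcal G_1,\dots,\mathcal G_k$, and $g(x)=\sum_j g_j(x_{\mathcal G_j})$ with each $g_j$ proper, closed and convex. The set $\mathcal S$ of minimizers of $F$ is nonempty, and $F^*$ denotes the minimum.
\end{assumption}

\noindent\textbf{Optimal Strong Convexity:} \ \ The next condition, from \cite{liu2015}, is used only for linear rates.
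\begin{definition}
$F$ is optimally strongly convex with parameter $\mu>0$ if $F(x)-F^*\ge\frac\mu2\dist(x,\mathcal S)^2$ for all $x$. We then write $\kappa=L/\mu$.
\end{definition}

\noindent\textbf{Lasso Problems:} \ \ All of our counterexamples have the following form.
\begin{definition}
A Lasso problem is an instance of (\ref{problem}) with $n=k$ scalar blocks, $f_i(x)=\frac12(\langle c_i,x\rangle-b_i)^2$, $\|c_i\|^2\le L$, and $g(x)=\lambda\|x\|_1$ for some $\lambda\ge0$. If $\lambda=0$, it is a least squares problem.
\end{definition}
For a Lasso problem, $\prox_{\eta g}$ applies $\soft_{\eta\lambda}(y)=\operatorname{sign}(y)\max\{|y|-\eta\lambda,0\}$ to each coordinate. Our counterexamples have at most two distinct components, so repeating them gives any even $l$. They involve at most the first two coordinates, which we call $y$ and $z$. The other coordinates start at zero and stay there.

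\section{Algorithm}\label{sec:alg}
We recall AsySBCDVR \citep{gu2016}. An epoch starts from a snapshot $x_0=\widetilde x$, at which the full gradient is computed. Iteration $t$ of the epoch has three steps.
\begin{enumerate}
\item \textbf{Read:} A thread obtains a possibly inconsistent copy $\widehat x_t$ of the shared vector.
\item \textbf{Compute:} It draws a mini-batch $\mathcal B_t$ of $\beta$ indices and a block $j_t$, all uniformly and independently. It evaluates block $j_t$ of
\begin{equation}\label{eq:v}
v_t=\frac1\beta\sum_{i\in\mathcal B_t}\big(\nabla f_i(\widehat x_t)-\nabla f_i(\widetilde x)\big)+\nabla f(\widetilde x).
\end{equation}
\item \textbf{Update:} It replaces block $j_t$ of $x_t$ by block $j_t$ of $\prox_{\eta g}(x_t-\eta v_t)$, which gives $x_{t+1}$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{AsySBCDVR \citep{gu2016}}
\begin{algorithmic}[1]
\STATE Choose $x^0\in\operatorname{dom}g$.
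\FOR{$s=0,1,2,\dots$}
\STATE Set $x_0=\widetilde x=x^s$ and compute $\nabla f(\widetilde x)$.
\STATE The threads carry out Read, Compute and Update for $t=0,\dots,m-1$.
\STATE Set $x^{s+1}=x_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\Delta_t=x_{t+1}-x_t$. We use the model of inconsistent reads of \cite{gu2016}, and state explicitly the independence that their analysis uses. Let $\mathcal F_t$ be the history up to and including the read of iteration $t$.
\begin{assumption}[Reads]\label{ass:reads}
We have $\widehat x_t=x_t-\sum_{u=\max\{0,t-\tau\}}^{t-1}B_{t,u}\Delta_u$, where the $B_{t,u}$ are $\mathcal F_t$-measurable diagonal matrices with entries in $\{0,1\}$. The draws $(\mathcal B_t,j_t)$ are independent of $\mathcal F_t$.
\end{assumption}
In particular, $\E[v_t\mid\mathcal F_t]=\nabla f(\widehat x_t)$. If all $f_i$ coincide, then $v_t=\nabla f(\widehat x_t)$, and we speak of \emph{exact gradients}. With scalar blocks, an epoch is then a run of the algorithm of \cite{liu2015}.

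\begin{definition}[Monotone parameters]
Fix $k$ and $L$. The parameters $(\eta,m,\beta,\tau)$ are monotone on a class of problems if
\[
\E F(x_{t+1})\le\E F(x_t),\qquad t=0,\dots,m-1,
\]
for every problem in the class, every $\widetilde x\in\operatorname{dom}g$, and all reads that satisfy Assumption \ref{ass:reads}. If no class is named, we mean all problems that satisfy Assumption \ref{ass:smooth}. The same definition applies to a deterministic schedule $\eta_0,\dots,\eta_{m-1}>0$.
\end{definition}

\section{Monotonicity Analysis}\label{sec:analysis}
We work within one epoch and condition on its snapshot. The iterates take finitely many values, so all expectations are finite. We use the following notation.
\begin{enumerate}
\item $\en{X}=(\E\|X\|^2)^{1/2}$ for a random vector or scalar $X$.
\item The exact step, the computed step and the gradient error are
\[
r_t=\prox_{\eta g}(x_t-\eta\nabla f(x_t))-x_t,\quad
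d_t=\prox_{\eta g}(x_t-\eta v_t)-x_t,\quad
e_t=\eta(v_t-\nabla f(x_t)).
\]
The proximal map is nonexpansive, so $\|d_t-r_t\|\le\|e_t\|$. Since $\Delta_t$ is a uniformly random block of $d_t$, we have $\en{\Delta_t}^2=\en{d_t}^2/k$.
\item The path length of an interval $I$ of iterations is
\[
\Pi(I)=\bigg(\sum_{j=1}^k\Big(\sum_{u\in I:\,j_u=j}\|\Delta_u\|\Big)^2\bigg)^{1/2}.
\]
It is subadditive in $I$, and $\|\sum_{u\in I}B_u\Delta_u\|\le\Pi(I)$ for all diagonal $0/1$ matrices $B_u$.
\item For $h\ge0$, let $\Gamma(h)=\gamma\,e^{7\gamma h/k}q^{-h/2}$. Our sufficient condition is
\begin{equation}\label{eq:cond}
\Gamma(\tau)\le\frac1{100}\qquad\text{and}\qquad\Gamma(m-1)\le\frac{\sqrt\beta}{100}.
\end{equation}
\end{enumerate}
Lemmas \ref{lem:path} and \ref{lem:survive} are two basic inequalities. From them we show that, under (\ref{eq:cond}), the error is dominated by the current exact step (Lemma \ref{lem:error}). This gives monotonicity and the rates (Lemma \ref{lem:descent}). Lemmas \ref{lem:delay} and \ref{lem:lasso} are the matching examples.

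The plan of bounding earlier steps by the current one, by induction, is due to \cite{liu2015}. They compare consecutive iterations and lose a factor $1+4/\sqrt k$ each time. Lemma \ref{lem:survive} lets us compare iterations that are $k$ apart, at the cost of only a constant factor.

\begin{lemma}\label{lem:path}
Let $I$ be an interval of at most $pk$ iterations. Then
\[
\en{\Pi(I)}^2\le\frac{p^2+4p+2}{k}\sum_{u\in I}\en{d_u}^2 .
\]
In particular, $\en{\Pi(I)}\le\sqrt7\max_{u\in I}\en{d_u}$ if $|I|\le k$.
\end{lemma}
\begin{proof}
For $u\in I$, let $N_u$ be the number of later iterations in $I$ that select block $j_u$. Within one block the numbers $N_u$ are distinct, and $\sum_{N\ge0}\frac1{(N+1)(N+2)}=1$. The Cauchy--Schwarz inequality in each block gives
\[
\Pi(I)^2\le\sum_{u\in I}(N_u+1)(N_u+2)\|\Delta_u\|^2 .
\]
Given $\mathcal F_{u+1}$, the variable $N_u$ is binomial with mean at most $p$. Hence the conditional mean of $(N_u+1)(N_u+2)=N_u(N_u-1)+4N_u+2$ is at most $p^2+4p+2$.
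\end{proof}

\begin{lemma}\label{lem:survive}
For $u\le t$, we have $q^{(t-u)/2}\en{r_u}\le\en{r_t}+\gamma\en{\Pi([u,t))}$.
\end{lemma}
\begin{proof}
Let $P$ be the projection onto the blocks that are not selected during $[u,t)$. Given $\mathcal F_u$, each block has this property with probability $q^{t-u}$. So $\en{Pr_u}=q^{(t-u)/2}\en{r_u}$. We have $Px_u=Px_t$, and the proximal map is nonexpansive on each block. Therefore
\[
\|P(r_u-r_t)\|\le\eta\|\nabla f(x_u)-\nabla f(x_t)\|\le\gamma\,\Pi([u,t)).
\]
The claim follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:error}
Under (\ref{eq:cond}), we have $\en{e_t}\le\frac17\en{r_t}$ for $0\le t<m$. For exact gradients, the first inequality of (\ref{eq:cond}) suffices.
\end{lemma}
\begin{proof}
Note that $\gamma\le1/100$ and $e_0=0$. Suppose that the claim holds for all $u<t$, so that $\en{d_u}\le\frac87\en{r_u}$ for these $u$.

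Let $I=[t_1,t_2)$ with $t_2\le t$ and $|I|\le k$, and put $\rho=\max_{u\in I}q^{(t_2-u)/2}\en{r_u}$. Since $q^{k/2}\ge\frac12$, Lemma \ref{lem:path} gives $\en{\Pi(I)}\le\sqrt7\cdot\frac87\cdot2\rho\le6.1\rho$. Lemma \ref{lem:survive} then gives $\rho\le\en{r_{t_2}}+6.1\gamma\rho$, so $\rho\le e^{7\gamma}\en{r_{t_2}}$. Chaining such intervals, we obtain
\begin{equation}\label{eq:growth}
\en{r_u}\le e^{7\gamma\lceil(t-u)/k\rceil}q^{-(t-u)/2}\en{r_t},\qquad u\le t .
\end{equation}

For $h\le t$, cut $[t-h,t)$ from the left into intervals of length $k$, the last one possibly shorter. Apply Lemma \ref{lem:path} and (\ref{eq:growth}) to each of them. Since $q^{k/2}\le e^{-1/2}$,
\begin{equation}\label{eq:window}
\gamma\en{\Pi([t-h,t))}\le\frac{8\sqrt7}{7}e^{7\gamma}\,\Gamma(h)\en{r_t}\sum_{i\ge0}q^{ik/2}\le9\,\Gamma(h)\en{r_t}.
\end{equation}

Given $\mathcal F_t$, the mean of $e_t$ has norm at most $\gamma\|x_t-\widehat x_t\|\le\gamma\Pi([t-h,t))$, where $h=\min\{\tau,t\}$. Its variance is at most $\gamma^2\|\widehat x_t-\widetilde x\|^2/\beta\le\gamma^2\Pi([0,t))^2/\beta$, and it is zero for exact gradients. By (\ref{eq:window}) and (\ref{eq:cond}), $\en{e_t}^2\le2(0.09)^2\en{r_t}^2\le\en{r_t}^2/49$.
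\end{proof}

The next lemma uses the standard potential $\Psi(x)=\frac1{2\eta}\dist(x,\mathcal S)^2+F(x)-F^*$ \citep{lu2015,liu2015}. The two rates are those of \cite{gu2016}.

\begin{lemma}\label{lem:descent}
Under the hypothesis of Lemma \ref{lem:error}, the parameters are monotone, and
\begin{equation}\label{eq:sub}
\E F(x^s)-F^*\le\frac{k\,\Psi(x^0)}{k+ms}.
\end{equation}
If $F$ is optimally strongly convex with parameter $\mu$, then also
\begin{equation}\label{eq:lin}
\E F(x^s)-F^*\le\Big(1+\frac{m\eta\mu}{k(1+\eta\mu)}\Big)^{-s}\Psi(x^0).
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:error} gives $\en{e_t}\le\frac16\en{d_t}$. By smoothness of $f$ and separability of $g$,
\begin{equation}\label{eq:onestep}
k\big(\E_{j_t}F(x_{t+1})-F(x_t)\big)\le\langle\nabla f(x_t),d_t\rangle+\tfrac L2\|d_t\|^2+g(x_t+d_t)-g(x_t).
\end{equation}
The optimality condition of the proximal step gives, for every $x$,
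\begin{equation}\label{eq:prox}
\eta g(x_t+d_t)\le\eta g(x)+\langle\eta v_t+d_t,\,x-x_t-d_t\rangle .
\end{equation}
Taking $x=x_t$, we obtain monotonicity:
\[
\eta k\big(\E F(x_{t+1})-\E F(x_t)\big)\le-\E\langle e_t,d_t\rangle-\big(1-\tfrac\gamma2\big)\en{d_t}^2\le0 .
\]

Next let $x^*$ be the projection of $\widetilde x$ onto $\mathcal S$, and put $\Phi_t=\E[\frac1{2\eta}\|x_t-x^*\|^2+F(x_t)-F^*]$. We have $k(\E_{j_t}\|x_{t+1}-x^*\|^2-\|x_t-x^*\|^2)=2\langle d_t,x_t-x^*\rangle+\|d_t\|^2$. Combining this with (\ref{eq:onestep}), and with (\ref{eq:prox}) at $x=x^*$, gives
\begin{align*}
\eta k(\Phi_{t+1}-\Phi_t)
&\le\eta\,\E\big[\langle\nabla f(\widehat x_t),x^*-x_t\rangle+g(x^*)-g(x_t)\big]-\E\langle e_t,d_t\rangle-\tfrac{1-\gamma}2\en{d_t}^2\\
&\le-\eta\big(\E F(x_t)-F^*\big)+\tfrac\gamma2\en{x_t-\widehat x_t}^2-0.3\en{d_t}^2 .
\end{align*}
The second line uses $\langle\nabla f(\widehat x_t),x^*-x_t\rangle\le f(x^*)-f(x_t)+\frac L2\|x_t-\widehat x_t\|^2$, which follows from convexity and smoothness.

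Let $p=\tau/k$. Lemma \ref{lem:path} gives $\sum_t\en{x_t-\widehat x_t}^2\le p(p^2+4p+2)\sum_t\en{d_t}^2$. Moreover, $\gamma\le e^{-p/2}/100$ and $p(p^2+4p+2)e^{-p/2}\le21$. So the last two terms above have a nonpositive sum over the epoch. By monotonicity,
\[
\E\Psi(x^{s+1})\le\E\Psi(x^s)-\frac mk\big(\E F(x^{s+1})-F^*\big).
\]
Summing over the epochs and using monotonicity again gives (\ref{eq:sub}). Under optimal strong convexity, $F-F^*\ge\frac{\eta\mu}{1+\eta\mu}\Psi$, which gives (\ref{eq:lin}).
\end{proof}

\begin{lemma}\label{lem:delay}
Suppose that the parameters are monotone on Lasso problems with exact gradients. Then $\gamma\le2$, and for a schedule $\eta_tL\le2$ for every $t$. If the step size is constant and $\tau\le m-1$, then $\gamma\le4q^{\tau/2}$.
\end{lemma}
\begin{proof}
Take $f=\frac L2y^2$, $\lambda=0$, $y_0=1$ and no delay. With $\gamma_t=\eta_tL$, we have $\E y_{t+1}^2=(1+\gamma_t(\gamma_t-2)/k)\E y_t^2$. Each factor is positive, so monotonicity forces $\gamma_t\le2$.

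Now take $\lambda=1/\eta$, $f=\frac L2(y+\frac\lambda L-\frac12)^2$ and $y_0=1$. Let the reads of iterations $0,\dots,\tau$ all return $x_0$. Each update of the first coordinate is then $y\leftarrow\soft_1(y-1-\gamma/2)$. The first such update moves $y$ from $1$ to $0$ and lowers $F$ by $2/\eta$. Each later one subtracts $\gamma/2$ from $y$. For $y\le0$ we have $F(y)-F(0)=\frac L2(y^2+|y|)$, so each later update raises $F$ by at least $\gamma^2/(4\eta)$. Hence
\[
0\ge\eta k\big(\E F(x_{\tau+1})-\E F(x_\tau)\big)\ge(1-q^\tau)\frac{\gamma^2}4-2q^\tau .
\]
It follows that $\gamma^2\le(8+\gamma^2)q^\tau\le12q^\tau$.
\end{proof}

The next examples use no delay. They are Lasso problems with the two components
\begin{equation}\label{eq:family}
f_\pm(x)=\frac\alpha2\big(y\pm(z-b)\big)^2,\qquad 0<\alpha\le L/2,
\end{equation}
so that $f=\frac\alpha2y^2+\frac\alpha2(z-b)^2$. The snapshot is $(y,z)=(1,\widetilde z)$. Let $a=\eta\alpha$, and let $\varsigma\in[-1,1]$ be the mean of the $\beta$ signs in the mini-batch. By (\ref{eq:v}), the two coordinates are updated, when selected, as
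\begin{equation}\label{eq:dyn}
y\leftarrow\soft_{\eta\lambda}\big((1-a)y-a\varsigma(z-\widetilde z)\big),\qquad
z\leftarrow\soft_{\eta\lambda}\big(z-a(z-b)+a\varsigma(1-y)\big).
\end{equation}
The noise in $z$ is switched on when $y$ leaves its snapshot value. To obtain the sharp exponent, we place $z$ at a kink where $F$ has a small positive slope on one side.

\begin{lemma}\label{lem:lasso}
If the parameters are monotone on Lasso problems, even with $\tau=0$, then
\[
\gamma\le2^{13}(1+m/k)^{5/2}\sqrt\beta\;q^{(m-1)/2}.
\]
\end{lemma}
\begin{proof}
Put $U=1+m/k$, $\theta=1/(64U)$ and $a=\min\{\gamma/2,\theta/\sqrt U\}$. In (\ref{eq:family}), take
\[
\alpha=\frac a\eta,\qquad\lambda=\frac1\eta,\qquad\widetilde z=0,\qquad\alpha b=\lambda-\frac{a\theta}{\eta\sqrt\beta}.
\]
The update of $z$ becomes $z\leftarrow\max\{0,(1-a)z-a\theta/\sqrt\beta+a\varsigma(1-y)\}$. Until the first coordinate is selected, $y=1$ and $z=0$. Its first update sets $y=0$. From then on $z$ stays in $[0,1]$ and $y$ stays at $0$.

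After $y$ has vanished, each update of $Z=\sqrt\beta z/a$ has the form
\[
Z'=\max\{0,(1-a)Z-\theta+\xi\},\qquad\xi=\sqrt\beta\varsigma .
\]
The variable $\xi$ is symmetric, with $\E\xi^2=1$ and $\E\xi^4\le3$. H\"older's inequality gives $\E|\xi|\ge1/\sqrt3$, so $\E\max\{\xi,0\}\ge1/4$. Along the trajectory,
\begin{equation}\label{eq:obj}
\eta(F-F^*)=\Big(1+\frac a2\Big)y+\frac{a^2}\beta\varphi(Z),\qquad\varphi(Z)=\theta Z+\frac a2Z^2 .
\end{equation}
We have $\E[Z'-Z\mid Z]\ge-(\theta+aZ)+\frac14\mathbf 1\{Z=0\}$. Since $\varphi$ is convex and increasing,
\begin{equation}\label{eq:drift}
\E[\varphi(Z')-\varphi(Z)\mid Z]\ge\frac\theta4\mathbf 1\{Z=0\}-(\theta+aZ)^2 .
\end{equation}

Consider $Z$ after $N$ such updates, with noises $\xi_1,\dots,\xi_N$. Since $Z'\le\max\{0,Z+\xi\}$, we have $\E Z^2\le N$, and $Z=0$ whenever all suffix sums of $\xi_1,\dots,\xi_N$ are nonpositive. We bound the probability of this event by the classical cyclic shift argument \citep{spitzer1956}. For $N\ge1$, the total sum is nonpositive with probability at least $\frac12$. In that case, the cyclic shift that ends at a smallest prefix sum has only nonpositive suffix sums. The $N$ shifts have the same law, so $\Pr(Z=0)\ge1/(2(N+1))$. This also holds for $N=0$.

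Let $t=m-1$ and condition on $y_t=0$. The number $N$ of updates of $z$ since $y$ vanished is independent of the noises, and $\E N+1\le U$. Hence $\E Z^2\le U$ and, by Jensen's inequality, $\Pr(Z=0)\ge1/(2U)$. So the right side of (\ref{eq:drift}) has conditional mean at least
\[
\frac\theta{8U}-(\theta+a\sqrt U)^2\ge8\theta^2-4\theta^2=4\theta^2 .
\]
Since $\Pr(y_t=1)=q^t$, equation (\ref{eq:obj}) gives
\[
0\ge\eta k\big(\E F(x_{t+1})-\E F(x_t)\big)\ge\frac{4\theta^2a^2}\beta(1-q^t)-\Big(1+\frac a2\Big)q^t .
\]
This implies $\theta a\le\sqrt\beta q^{t/2}$. By Lemma \ref{lem:delay} we have $\gamma\le2$, so $a\ge\gamma\theta/(2\sqrt U)$. Thus $\gamma\le2\sqrt U\theta^{-2}\sqrt\beta q^{t/2}$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\tau\le m-1$. Let $\gamma^*$ be the supremum of the values $\gamma=\eta L$ for which the parameters are monotone.
\begin{enumerate}
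\item[(i)] If $\beta=1$, then for every such $\tau$,
\[
\tfrac1{110}\,q^{(m-1)/2}\le\gamma^*\le2^{13}(1+m/k)^{5/2}q^{(m-1)/2}.
\]
\item[(ii)] On the class of problems with exact gradients, $\frac1{110}q^{\tau/2}\le\gamma^*\le4q^{\tau/2}$.
\item[(iii)] As $\gamma\to0$, the largest delay that occurs in monotone parameters is $(1+o(1))\bar k\ln(1/\gamma^2)$. For every delay with $\Gamma(\tau)\le1/100$, the longest monotone epoch is $(1+o(1))\bar k\ln(\beta/\gamma^2)$. Both estimates are uniform in $k$ and $\beta$.
\end{enumerate}
The same statements hold if monotonicity is required only on Lasso problems. The rates (\ref{eq:sub}) and (\ref{eq:lin}) hold for all $\gamma$ up to the lower bounds in (i) and (ii).
\end{theorem}
\begin{proof}
If $\gamma\le q^{h/2}/110$, then $7\gamma h/k\le\frac7{110}\cdot\frac hke^{-h/(2k)}\le0.05$, so $\Gamma(h)\le1/100$. Lemma \ref{lem:descent}, with $h=m-1$ or $h=\tau$, gives the lower bounds in (i) and (ii) and the rates. The upper bounds are Lemmas \ref{lem:lasso} and \ref{lem:delay}.

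For (iii), note that $\Gamma(h)\le A$ whenever $0\le h\le\bar k\ln(A^2/\gamma^2)/(1+14\gamma)$. Taking $A=1/100$ and $A=\sqrt\beta/100$ gives the two lower estimates. Conversely, Lemma \ref{lem:delay} gives $\tau\le\bar k\ln(16/\gamma^2)$. Put $W=\ln(\beta/\gamma^2)$ and $X=(m-1)/\bar k$. Lemma \ref{lem:lasso} gives $X\le W+19+5\ln(2+X)$, so $X\le W+O(\ln W)$.
\end{proof}

\noindent\textbf{Step Size Schedules and Complexity:} \ \ We now let the step size vary, and write $\gamma_t=\eta_tL$ and $a_t=\eta_t\alpha$. We use (\ref{eq:family}) with $z$ placed away from the kink. Take $\widetilde z=2$, $\alpha b=\lambda+2\alpha$, $\lambda\ge\alpha$ and $a_t\le1$. By induction in (\ref{eq:dyn}), we have $y\in[0,1]$ and $|z-2|\le1$, and the update of $z$ is
\[
z-2\leftarrow(1-a_t)(z-2)+a_t\varsigma(1-y).
\]
Moreover, $y$ never increases, and any update of $y$ with $\eta_t\lambda\ge1$ sets it to zero. With $V_t=\E(z_t-2)^2$, we have $V_0=0$ and
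\begin{equation}\label{eq:interior}
\begin{aligned}
\E F(x_t)-F^*&=\E\Big[\lambda y_t+\frac\alpha2y_t^2\Big]+\frac\alpha2V_t,\\
k(V_{t+1}-V_t)&=\frac{a_t^2}\beta\E(1-y_t)^2-a_t(2-a_t)V_t .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:schedule}
If a schedule is monotone on Lasso problems, even with $\tau=0$, then
\[
T:=\frac1k\sum_{t=0}^{m-1}\gamma_t\le180+8\ln\beta .
\]
\end{lemma}
\begin{proof}
We may assume $T\ge1$. By Lemma \ref{lem:delay}, all $\gamma_t\le2$. For $i\ge0$, let $n_i$ be the number of iterations with $2^{-i}<\gamma_t\le2^{1-i}$. Fix $i$ with $n_i\ge1$, and let $t$ be the last of these iterations. Take $\lambda=2^iL$ and $\alpha=2^{-i}L/(16T)$.

Each of the $n_i-1$ earlier iterations of this class sets $y=0$ if it selects the first coordinate. So $\Pr(y_t>0)\le\pi:=q^{n_i-1}$. At iteration $t$, the term $\E[\lambda y+\frac\alpha2y^2]$ in (\ref{eq:interior}) therefore decreases by at most $2^{i+1}L\pi/k$. On the other hand,
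\[
V_t\le\frac1{k\beta}\sum_ua_u^2\le\frac{2T\alpha^2}{\beta L^2}\le\frac{a_t}{8\beta}.
\]
If $\pi\le\frac12$, the term $\frac\alpha2V$ increases by at least
\[
\frac\alpha{2k\beta}\Big(\frac{a_t^2}2-\frac{a_t^2}4\Big)\ge\frac{2^{-5i-15}L}{k\beta T^3}.
\]
Monotonicity forces $\pi\ge2^{-6i-16}/(\beta T^3)$, and this also holds if $\pi>\frac12$. Hence
\[
n_i\le1+k\big((6i+16)\ln2+\ln(\beta T^3)\big).
\]
Summing over $i$ gives $T\le\sum_i2^{1-i}n_i/k\le63+4\ln\beta+12\ln T$. Finally, $12\ln T\le T/2+27$.
\end{proof}

We charge one unit for a component gradient and $1/k$ for one block of it. Up to a factor of two, an epoch then costs $l+\beta m/k$, and we take this as its cost.

\begin{theorem}\label{thm:complexity}
Let $k,l,\kappa\ge2$ and $0<\epsilon<1$. Consider the cost of reaching $\E F(x^s)-F^*\le\epsilon(F(x^0)-F^*)$ on optimally strongly convex problems.
\begin{enumerate}
\item[(i)] Let each epoch use any predetermined length, mini-batch size and schedule that are monotone on Lasso problems. Then, on a strongly convex quadratic and without delay, the cost is at least
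\[
\frac{l\kappa\ln(1/\epsilon)}{720+32\ln l}.
\]
\item[(ii)] The choice $\gamma=1/300$, $\beta=\lceil\sqrt l\rceil$, $m=k\lfloor1+\frac12\ln\beta\rfloor$ is monotone for every $\tau\le k$. Its cost is $O\big((l+l\kappa/\ln l)\ln(\kappa/\epsilon)\big)$.
\end{enumerate}
The two bounds have the same order when $\kappa\ge\ln l$ and $\epsilon\le1/\kappa$.
\end{theorem}
\begin{proof}
(i) Let $g=0$, and let every $f_i$ equal $\frac12x^\top\operatorname{diag}(\mu,L,\dots,L)x$. Start from $(1,0,\dots,0)$. An epoch multiplies $\E y$ by $\prod_t(1-\gamma_t/(\kappa k))\ge e^{-2T/\kappa}$. Since $\E F\ge\frac\mu2(\E y)^2$, the values of $T$ over the epochs must sum to at least $\frac\kappa4\ln(1/\epsilon)$.

Each epoch costs at least $Tl/(180+8\ln l)$. If $\beta\le l$, this follows from Lemma \ref{lem:schedule}. If $\beta>l$, it follows from $\beta m/k\ge lT/2$.

(ii) For this $\gamma$ we have $e^{7\gamma}q^{-k/2}\le e$, so $\Gamma(h)\le e^{h/k}/300$ and (\ref{eq:cond}) holds. An epoch costs $O(l)$. We also have $m/k\ge\frac14\ln l$, $\eta\mu=1/(300\kappa)$ and $\Psi(x^0)\le(1+300\kappa)(F(x^0)-F^*)$. By (\ref{eq:lin}), $O((1+\kappa/\ln l)\ln(\kappa/\epsilon))$ epochs suffice.
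\end{proof}

To prove rates as in Lemma \ref{lem:descent}, it would be enough to know that the expected suboptimality never grows by more than a constant factor. This weaker property also fails for epochs of logarithmic length.

\begin{proposition}
Let the step size be constant, and let $K\ge1$ and $m\ge k$. Put $a=\min\{\gamma/2,k/(4m)\}$ and $W=\ln(\beta/a^3)$. If $m\ge k(1+4KW)$, then on some Lasso problem, without delay, there is $u<m$ with
\[
\E F(x_m)-F^*\ge K\big(\E F(x_u)-F^*\big)>0 .
\]
\end{proposition}
\begin{proof}
Use (\ref{eq:interior}) with $\alpha=a/\eta$ and $\lambda=1/\eta$. Then $\eta(\E F(x_t)-F^*)=(1+\frac a2)q^t+\frac a2V_t$, and $V_t\le a^2t/(k\beta)$. Since $W>4$, the choice $u=\lceil kW\rceil$ gives $\eta(\E F(x_u)-F^*)\le a^3W/\beta$. At the end of the epoch,
\[
V_m\ge\Big(1-\frac{2a}k\Big)^m\frac{a^2}{k\beta}\sum_{t<m}(1-q^t)\ge\frac{a^2}{2\beta}\Big(\frac mk-1\Big).
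\]
Hence $\eta(\E F(x_m)-F^*)\ge Ka^3W/\beta$.
\end{proof}

\noindent\textbf{Problems without a Regularizer:} \ \ When $g=0$, one small update can no longer finish a block. Monotone epochs can then be longer by a factor of order $1/\gamma$. The delay affects their length once $\tau$ exceeds about $k/\sqrt\gamma$.

\begin{theorem}\label{thm:smooth}
There are absolute constants $C,\delta_0>0$ with the following property. Let $\beta=1$ and $\delta=\sqrt\gamma+\gamma\tau/k\le\delta_0$. Let $M$ be the longest epoch that is monotone on problems with $g=0$. Then
\[
\Big|\frac{\gamma M}k-\ln\frac1\delta\Big|\le C\ln\ln\frac1\delta .
\]
The same holds on the class of least squares problems.
\end{theorem}
\begin{proof}
Rescale so that $L=1$ and $\eta=\gamma$. Put $\vartheta=\gamma/k$, $\Lambda=\ln(1/\delta)$ and $\Lambda'=\ln(1/\gamma)\ge2\Lambda$. We take $\delta_0$ small enough for the estimates below.

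\emph{Lower bound on $M$.} Let $T=\Lambda-\ln(44\Lambda)\ge1$, so that $Te^T\delta\le1/44$. Fix $t$ with $\vartheta t\le T$. Write $G_u=\en{\nabla f(x_u)}$ and $D=\max_{u\le t}\en{v_u}$. Here $d_u=-\gamma v_u$, so Lemma \ref{lem:path} gives $\en{x_u-\widehat x_u}\le\sqrt7\lceil\tau/k\rceil\gamma D\le3\delta D$ for $u\le t$.

The increment $\Delta_w$ is $-\vartheta\nabla f(\widehat x_w)$ plus a martingale difference with second moment at most $\vartheta\gamma D^2$. Hence, for $u\le u'\le t$,
\[
\en{x_{u'}-x_u}\le\vartheta\sum_{w=u}^{u'-1}G_w+3T\delta D+\sqrt{\gamma T}D\le\vartheta\sum_{w=u}^{u'-1}G_w+4T\delta D .
\]
Let $Q_u=G_t+4T\delta D+\vartheta\sum_{w=u}^{t-1}G_w$. Then $G_u\le Q_u$, so $Q_u-Q_{u+1}\le\vartheta Q_u$. It follows that $Q_0\le(1-\vartheta)^{-t}Q_t\le2e^T(G_t+4T\delta D)$. For $u\le t$, we also have
\[
\en{v_u}\le\en{\nabla f(\widehat x_u)}+\en{\widehat x_u-x_0}\le G_u+\en{x_u-x_0}+6\delta D\le2Q_0+6\delta D .
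\]
Thus $D\le4e^TG_t+22Te^T\delta D$. This gives $D\le8e^TG_t$ and $\delta D\le G_t/5$. By smoothness,
\[
\E f(x_{t+1})-\E f(x_t)\le\vartheta\big(-G_t^2+3\delta DG_t+\tfrac\gamma2D^2\big)\le0 .
\]
Therefore $\vartheta M\ge T$.

\emph{Upper bound for small delays.} Let $\omega=\gamma\tau/k$, and suppose that $\omega\le\sqrt\gamma\Lambda'^3$. Take $c=1/(32\Lambda')$, $H=1-c$ and $f_\pm=\frac12(\sqrt H\,y\pm\sqrt c\,z)^2$. Start from $(y,z)=(1,0)$ and use no delay. The moments $Y_t=\E y_t^2$ and $Z_t=\E z_t^2$ satisfy
\begin{align*}
Y_{t+1}-Y_t&=\vartheta\big(-H(2-\gamma H)Y_t+\gamma cHZ_t\big),\\
Z_{t+1}-Z_t&=\vartheta\big(-c(2-\gamma c)Z_t+\gamma cH\,\E(1-y_t)^2\big).
\end{align*}
Also $\E y_t=(1-\vartheta H)^t\ge0$. As long as $\vartheta t\le\Lambda'$, induction gives $Y_t\le1$, $\E(1-y_t)^2\le2$ and $Z_t\le2\gamma c\vartheta t\le\gamma/16$. Consequently $Y_t\le e^{-H(2-\gamma)\vartheta t}+\gamma^2c/16$.

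Let $t$ be the first iteration with $\vartheta t\ge\frac12\Lambda'+\ln\Lambda'+6$. Then $Y_t\le2e^{-2\vartheta t}+\gamma^2c/16\le\gamma c^2/50$, and $\E(1-y_t)^2\ge\frac12$. Since $2\E f(x_t)=HY_t+cZ_t$,
\[
\frac2\vartheta\big(\E f(x_{t+1})-\E f(x_t)\big)\ge-2Y_t-2c^2Z_t+\frac{\gamma c^2}4\ge\gamma c^2\Big(\frac14-\frac18-\frac1{25}\Big)>0 .
\]
So $M\le t$. In this case $\delta\le2\sqrt\gamma\Lambda'^3$, which gives $\vartheta t\le\Lambda+O(\ln\Lambda)$.

\emph{Upper bound for large delays.} Suppose that $\omega>\sqrt\gamma\Lambda'^3$. Then $\tau\ge k$ and $\omega\le\delta\le2\omega$. Take $c=1/\Lambda$, $H=1-c$, $f_+=\frac12y^2$ and $f_-=\frac{1-2c}2y^2$, and start from $y=1$.

Without delay, the estimator (\ref{eq:v}) equals $y-c$ or $(1-2c)y+c$. So $|y_u|\le1$ and $|v_u|\le2$. The mean of $y_u$ is $\nu_u=(1-\vartheta H)^u$. Its variance satisfies $\operatorname{Var}y_{u+1}\le(1-\vartheta H)\operatorname{Var}y_u+4\vartheta\gamma$, so it is at most $9\gamma$. Let $t$ be the first iteration with $\nu_t\le\omega c/8$. Then $\nu_t\ge\omega c/16$ and $t\ge\tau$. For $t-\tau\le u<t$, we have $\nu_u\le\nu_t/(1-\omega)\le c/2$.

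Use no delay before iteration $t$. Let the read of iteration $t$ miss exactly those of the last $\tau$ updates that sampled $f_+$. Then $R=y_t-\widehat y_t$ satisfies
\[
\E R=\frac\vartheta2\sum_{u=t-\tau}^{t-1}(c-\nu_u)\ge\frac{\omega c}4,\qquad
\en R\le2\gamma\Big(\frac{\tau^2}{k^2}+\frac\tau k\Big)^{1/2}\le3\omega .
\]
By convexity, $\E f(x_{t+1})-\E f(x_t)\ge\vartheta H^2\,\E[y_tR-y_t^2]$. Moreover,
\[
\E[y_tR-y_t^2]\ge\nu_t\Big(\frac{\omega c}4-\nu_t\Big)-9\omega\sqrt\gamma-9\gamma\ge\frac{\omega^2c^2}{128}-18\omega\sqrt\gamma>0 .
\]
So $M\le t$. Finally, $H\vartheta(t-1)\le\ln(8/(\omega c))\le\Lambda+\ln(16\Lambda)$, which gives $\vartheta t\le\Lambda+O(\ln\Lambda)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how far the monotonicity guarantee of AsySBCDVR can be improved. The admissible step size can be raised from about $e^{-2m/\sqrt k}/L$ to about $(1-1/k)^{m/2}/L$ with the same convergence rates. A Lasso problem with two samples shows that this exponential rate is optimal. For exact gradients, the corresponding dependence on the delay is optimal up to absolute constants. With arbitrary step size schedules and mini-batch sizes, the monotone algorithm saves a factor of order $\ln l$ over the proximal gradient method and no more. An analysis that attains the full benefit of variance reduction must therefore allow the expected objective to rise within an epoch. The exact polynomial factor in Theorem \ref{thm:main}(i) for $\tau<m-1$ remains open.

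\end{document}
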